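\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand\R{\mathbb R}
\newcommand\N{\mathbb N}
\newcommand\E{\mathbb E}
\newcommand\Pb{\mathbb P}
\newcommand\B{\mathbb B}
\newcommand\Cu{\mathbb K}
\newcommand\K{\mathcal K}
\newcommand\Pol{\mathcal P}
\newcommand\Var{\operatorname{Var}}
\newcommand\md{\,\mathrm d}
\newcommand\ind[1]{\mathbf 1(#1)}
\newcommand\norm[1]{\lVert #1\rVert}
\newcommand\ceil[1]{\lceil #1\rceil}
\newcommand\tak{\hat\tau_{k+1}(z)}

\title{How many matches does nearest-neighbour matching need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
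\noindent
Under covariate shift, a matching estimator imputes each missing label from its $k$ nearest neighbours. One match is known to give the parametric rate up to dimension $d=4$ when the source density is Lipschitz, whereas the local polynomial estimators used in higher dimensions require exponentially many matches. We ask how many are really needed. For a $\beta$-H\"older source density with $\beta\ge1/2$ and a regression function of regularity at least $d/2$, the answer is the smallest $k\ge1$ such that
$$1+\min(\beta,1)+(k-1)\min(\beta,2)\ge d/2.$$
For $d\ge3$, this is $\ceil{d/2}-1$ for Lipschitz densities, and $\ceil{d/4}$ for densities with two or more derivatives. We give explicit bounded weights that reach the parametric rate with this number of matches, including on unbounded supports, and we prove that no rule with fewer matches does, whether linear or not. For $\beta<1/2$, the same formula is exact among rules with bounded weights, and we determine the unrestricted number within a factor of three.
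\end{abstract}

\section{Introduction}\label{intro}

We consider the estimation of $e(h):=\E[h(X^*,Y^*)]$ from a labelled sample $(X_i,Y_i)_{i\le n}$ and an independent unlabelled sample $(X_j^*)_{j\le m}$. The covariates take values in $\R^d$, with \emph{source} distribution $P$ for $X$ and \emph{target} distribution $Q$ for $X^*$. Under \emph{covariate shift} \citep{shimodaira}, the label has the same conditional law in both populations. Hence $e(h)=\int g\md Q$, where $g(x):=\E[h(X,Y)\mid X=x]$. A matching estimator imputes a value $\hat h(z)$ from the $k$ source observations closest to $z$, and returns
\begin{equation}\label{final}
\hat e(h):=\frac1m\sum_{j=1}^m\hat h(X_j^*).
\end{equation}
The same construction is standard for average treatment effects \citep{ai06}. With a fixed $k$ and equal weights, the variance has the parametric order $m^{-1}+n^{-1}$, and the difficulty is to bring the bias down to $n^{-1/2}$.

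\citet{viel} studies two ways of doing so on unbounded supports, under integrability conditions that measure the transferability from $P$ to $Q$. The first uses the regularity of the source density. If this density is Lipschitz, a single match has a bias of order $n^{-2/d}$, which is enough when $d\le4$; see also \citet{ai06} and \citet{vty}. The second is the local polynomial estimator of \citet{hm}. It works in every dimension and needs no regularity of the density, but it fits a polynomial of degree $\ceil{d/2}-1$ to the matches. In dimension $12$, the fit is not defined with fewer than $6188$ matches, and the guarantees in these papers start at about $3.5\times10^8$.

So one match is enough in dimension four, while the method available beyond it needs exponentially many. This raises a question that, to our knowledge, has not been asked.
\begin{quote}
\emph{What is the smallest number of matches with which some imputation rule attains the parametric rate, and how does it depend on the regularity of the source density?}
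\end{quote}

Let $I_k(z)$ be the set of indices of the $k$ nearest neighbours of $z$, and let $\tak$ be the distance from $z$ to the next one. We call \emph{$k$-match rule} any pointwise estimator of the form
\begin{equation}\label{rule}
\hat h(z)=H_{m,n}\big(z,\tak,(X_i,Y_i)_{i\in I_k(z)}\big),
\end{equation}
where $H_{m,n}$ is a deterministic measurable function, symmetric in the $k$ pairs. The rule has \emph{bounded weights} if $\hat h(z)=\sum_{i\in I_k(z)}w_i\,h(X_i,Y_i)$, where the $w_i$ do not depend on the labels and $\sum_i|w_i|$ is bounded by a constant. Both estimators of \citet{viel} are $k$-match rules. Estimators that correct the bias with a regression function fitted on the whole sample \citep{ai11,ldh} are not, and our lower bounds do not concern them.

For a regularity parameter $\beta>0$, set $\beta_1:=\min(\beta,1)$, $\beta_2:=\min(\beta,2)$, and
\begin{equation}\label{kappa}
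\kappa(k,\beta):=1+\beta_1+(k-1)\beta_2,\qquad k_*(d,\beta):=\min\{k\ge1:\kappa(k,\beta)\ge d/2\}.
\end{equation}
We show that $k$ matches can give a bias of order $n^{-\kappa(k,\beta)/d}$, and that $k_*(d,\beta)$ answers the question whenever $\beta\ge1/2$.

Two lines of work are close to our construction. First, signed weights on the ranks of the neighbours can cancel the successive terms $n^{-2/d},n^{-4/d},\dots$ of a bias expansion \citep{samworth,bsy,os,demirkaya}. A count of order $d/4$ already appears in the entropy estimator of \citet{bsy}. However, these expansions use $s$ derivatives of the density to reach the order $n^{-s/d}$, hence about $d/2$ derivatives for the parametric rate. Our weights also depend on the directions of the neighbours. They need only two derivatives for the same count, and they work for every $\beta>0$. Second, we borrow from the theory of higher-order influence functions \citep{robins,liu} the idea of expanding the inverse of the design density in a geometric series and estimating each term by a U-statistic. We apply it inside a single matched set, without any preliminary estimator. We know of no earlier lower bound valid for all rules of the form \eqref{rule}.

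\bigskip

Our contributions are as follows.
\begin{enumerate}
\item We construct a $k$-match rule with bounded weights whose bias has the order $n^{-\kappa(k,\beta)/d}$ for a smooth regression function. The weights depend neither on $\beta$ nor on the sample sizes.
\item We bound its mean-squared error on unbounded supports by transferability integrals of the type used by \citet{viel}. For Gaussian covariates, $\ceil{d/4}$ matches suffice under the same condition on the covariance matrices as in that paper.
\item We prove that $k_*(d,\beta)$ matches are necessary. This holds for all rules when $\beta\ge1/2$, and for rules with bounded weights when $\beta$ is arbitrary.
\item For $\beta<1/2$, we find the number of matches needed by unrestricted rules within a factor of three. It becomes exponential in $d$ as $\beta\to0$.
\end{enumerate}

Section \ref{upper} defines the estimator and gives its rate. Section \ref{lower} contains the lower bounds and the exact count. Section \ref{ate} deals with treatment effects, and Section \ref{examples} checks the conditions on examples. Open problems are listed in Section \ref{extensions}, and Section \ref{conclusion} concludes. The proofs are in Section \ref{proofs}, and they rely on three lemmas proved in the Appendix.

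\section{Rates for an estimator with few matches}\label{upper}

\subsection{Notation}

The norm $\norm\cdot$ is Euclidean, $B(z,r)$ is the closed ball, $\B:=B(0,1)$, and $V$ is the volume of $\B$. We write $a\wedge b:=\min(a,b)$. The space $\Pol_L$ of polynomials of degree at most $L$ on $\R^d$ has dimension $K^*(L):=\binom{d+L}d$.

For functions on $\B$, the symbols $\langle\cdot,\cdot\rangle$, $\norm\cdot_1$ and $\norm\cdot_\infty$ refer to the uniform probability on $\B$. Let $\Pi_L$ be the orthogonal projection onto $\Pol_L$ and let $\K_L$ be its kernel, so that $\Pi_Lf(u)=\langle\K_L(u,\cdot),f\rangle$. This formula defines $\Pi_Lf$ for every integrable $f$. We have $\K_1(u,v)=1+(d+2)u^\top v$.

The distribution $P$ always has a density $f_P$, so ties have probability zero, and we take $n\ge k+2$. We use two standard properties of order statistics. The variable $P(B(z,\tak))$ has the law $\mathrm{Beta}(k+1,n-k)$. Given $\tak$ and the distances to the farther points, the pairs $(X_i,Y_i)_{i\in I_k(z)}$, listed in random order, are independent copies of $(X,Y)$ conditioned on $X\in B(z,\tak)$.

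\subsection{Construction of the weights}

Fix integers $k\ge1$ and $L\ge0$, and set $M:=L+k$. Given $u_1,\dots,u_k\in\B$, define polynomials $q_0,\dots,q_{k-1}\in\Pol_M$ by
$$q_0:=\K_M(0,\cdot),\qquad q_j:=\Pi_M\big[q_{j-1}\,\K_1(u_j,\cdot)\big]-q_{j-1}(u_j)\,\K_M(u_j,\cdot),$$
and set
\begin{equation}\label{weights}
\Phi_k(u_1,\dots,u_k):=\sum_{j=0}^{k-2}q_j(u_k)\prod_{i=j+1}^{k-1}\K_1(u_i,u_k)+(\Pi_1q_{k-1})(u_k).
\end{equation}
This is a polynomial that depends only on $d$, $k$ and $L$. With $U_i:=(X_i-z)/\tak$, our rule is
$$\tilde h_k(z):=\frac{\ind{\tak\le1}}{k!}\sum_{(i_1,\dots,i_k)}\Phi_k(U_{i_1},\dots,U_{i_k})\,h(X_{i_k},Y_{i_k}),$$
where the sum runs over the orderings of $I_k(z)$. It is a $k$-match rule with bounded weights. We write $\tilde e_k(h)$ for the corresponding estimator \eqref{final}. Since $\Phi_1=1$, the case $k=1$ is ordinary matching, censored as in \citet{viel} with radius one.

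The formula can be understood as follows. Let $f$ be the density of the $U_i$ relative to the uniform probability on $\B$. If $f$ were known, the weight $q_0/f$ would remove the bias of every polynomial in $\Pol_M$. With $k-1$ other matches, we can estimate without bias only polynomials of degree $k-1$ in $f$. The affine function $a:=\Pi_1f$ satisfies $a(0)=1$, so the weight $q_0a^k/f$ also removes the bias on $\Pol_L$, and
$$\frac{a^k}f=\sum_{j=0}^{k-1}a^{k-1-j}(a-f)^j+\frac{(a-f)^k}f.$$
Formula \eqref{weights} estimates $q_0$ times this sum, up to projections. Expanding around $a$ instead of $1$ is what allows each match to gain up to two orders. The projection $\Pi_1$ in the last term makes the rule exact on constants.

\subsection{Rates on an unbounded domain}

We use three conditions, in which $S$ and $\Lambda$ are measurable functions.

\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} There exist $\ell\in(0,L+1]$ and $S:\R^d\to[0,\infty)$ such that the following holds for $Q$-almost all $z$. We have $\E[h(X,Y)^2\mid X=x]\le S(z)^2$ on $B(z,1)$, and there is a polynomial $T_z$ of degree less than $\ell$, with coefficients bounded by $S(z)$, such that
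$$|g(z+x)-T_z(x)|\le S(z)\norm x^\ell\quad\text{for }\norm x\le1.$$
\item\label{B2} There exist $\beta>0$ and $\Lambda:\R^d\to[1,\infty)$ such that, for $Q$-almost all $z$, we have $f_P(z)>0$ and, for some vector $b(z)$ of norm at most $\Lambda(z)$,
$$\left|\frac{f_P(z+x)}{f_P(z)}-1-b(z)^\top x\right|\le(\Lambda(z)\norm x)^{\beta_2}\quad\text{for }\norm x\le1/\Lambda(z).$$
\item\label{B3} The target has a density $f_Q$, and for some $\gamma\in[0,(\kappa(k,\beta)\wedge\ell)/d]$ the integrals
$$\mathcal C_{\rm var}:=\int S^2\md Q,\qquad\mathcal C_{\rm cov}:=\int S^2\,\frac{f_Q}{f_P}\md Q,\qquad\mathcal C_{\rm bias}:=\int S\left(\frac{\Lambda^d}{f_P}\right)^\gamma\md Q$$
are finite.
\end{enumerate}

Condition \ref{B1} is a local H\"older condition on the regression function. Condition \ref{B2} is a relative H\"older condition on the source density at the scale $1/\Lambda(z)$, and it plays the role of Condition (A4) of \citet{viel}. When $S$ and $\Lambda$ are constant and $\gamma=1/2$, Condition \ref{B3} asks that $\int f_Q^2/f_P$ and $\int f_Q/f_P^{1/2}$ be finite. This is the transferability condition (X3) of that paper. No regularity is required of $f_Q$.

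\begin{thrm}[Mean-squared error]\label{mse}
Under Conditions \ref{B1} to \ref{B3}, there is a constant $C$, depending only on $d,k,L$ and $\beta$, such that
$$\E[(\tilde e_k(h)-e(h))^2]\le C\left(\frac{\mathcal C_{\rm var}}m+\frac{\mathcal C_{\rm cov}}n+\frac{\mathcal C_{\rm bias}^2}{n^{2\gamma}}\right),\qquad|\E[\tilde e_k(h)]-e(h)|\le\frac{C\,\mathcal C_{\rm bias}}{n^\gamma}.$$
\end{thrm}

The value $\gamma=1/2$, which gives the parametric rate, is allowed as soon as $\ell\ge d/2$ and $k\ge k_*(d,\beta)$. For $k=1$ and $\beta=1$, we find the known range $d\le4$. Each further match extends this range by two dimensions if the density is Lipschitz, and by four if its gradient is Lipschitz.

\section{Lower bounds and the exact number of matches}\label{lower}

\subsection{Lower bounds for the bias}

The lower bounds already hold in a model with no tail or boundary effects. Set $\Cu:=[0,1]^d$, $\Cu':=[-1,2]^d$ and $\lambda_0:=3^{-d}/16$. By the H\"older norm of order $s>0$, we mean the maximum of the sup norms of the partial derivatives of order less than $s$ and of the $(s+1-\ceil s)$-H\"older constants of those of order $\ceil s-1$. We take $h(x,y)=y$, and we let $\Sigma(\beta,\ell)$ be the class of models in which:
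\begin{itemize}
\item $Y=g(X)+\varepsilon$, where $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$;
\item $|g|\le1$ on $\R^d$, and the H\"older norm of order $\ell$ of $g$ on $\Cu'$ is at most $1$;
\item $\lambda_0\le f_P\le8\lambda_0$ on $\Cu'$, and the H\"older norm of order $\beta$ of $f_P$ on $\Cu'$ is at most $1$;
\item $Q$ is supported in $\Cu$ and has a density bounded by $2$.
\end{itemize}

\begin{thrm}[Bias of an arbitrary rule]\label{biaslower}
Fix $d,k\ge1$ and $\beta,\ell>0$, and take $m=n$. Consider a $k$-match rule such that $\E[\hat h(X^*)^2]$ is bounded uniformly in $n$ and over $\Sigma(\beta,\ell)$. Then
$$\liminf_{n\to\infty}\;n^{\theta/d}\sup_{\Sigma(\beta,\ell)}|\E[\hat e(h)]-e(h)|>0$$
in each of the following cases:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $k\le d$, and $\theta=\kappa(k,\beta)$;
\item the rule has bounded weights, and $\theta=1+k\beta$;
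\item $k<K^*(j)$ for some integer $j\ge1$, and $\theta=j+k\beta$.
\end{enumerate}
\end{thrm}

The regularity $\ell$ may be arbitrarily large. The exponent $\kappa(k,\beta)$ of Theorem \ref{mse} is therefore optimal for every $\beta$ when $k\le d$. Among rules with bounded weights, it is also optimal for every $k$ when $\beta\le1$, since then $\kappa(k,\beta)=1+k\beta$.

\subsection{The exact count}

We say that a rule is \emph{parametric} on $\Sigma(\beta,\ell)$ if its mean-squared error is at most $C(m^{-1}+n^{-1})$ on this class, for some constant $C$. Such a rule automatically satisfies the moment assumption of Theorem \ref{biaslower}, which leads to our main result.

\begin{thrm}[Number of matches]\label{count}
Let $d\ge1$, $\beta>0$ and $\ell\ge d/2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\beta\ge1/2$, there is a $k$-match rule that is parametric on $\Sigma(\beta,\ell)$ if and only if $k\ge k_*(d,\beta)$.
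\item For every $\beta>0$, there is such a rule with bounded weights if and only if $k\ge k_*(d,\beta)$.
\end{enumerate}
\end{thrm}

One match suffices when $d\le2$. For $d\ge3$, definition \eqref{kappa} reads
$$k_*(d,\beta)=\begin{cases}\ceil{(d-2)/(2\beta)}&\text{if }\beta\le1,\\[2pt]1+\ceil{(d-4)/(2\beta)}&\text{if }1\le\beta\le2,\\[2pt]\ceil{d/4}&\text{if }\beta\ge2.\end{cases}$$
In particular, derivatives of the density beyond the second do not save any match. Table \ref{table} compares these numbers with those of local polynomial matching.

\begin{table}[ht]
\centering
\begin{tabular}{l|rrrr}
Dimension $d$&$4$&$6$&$8$&$12$\\\hline
$k_*(d,\beta)$ for $\beta\ge2$&$1$&$2$&$2$&$3$\\
$k_*(d,1)$&$1$&$2$&$3$&$5$\\
$k_*(d,1/2)$&$2$&$4$&$6$&$10$\\\hline
Local polynomial, number of coefficients&$5$&$28$&$165$&$6188$\\
Local polynomial, threshold in \citet{viel}&$45$&$2716$&$145365$&$\approx3.5\times10^8$
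\end{tabular}
\caption{Number of matches used to reach the parametric rate.}\label{table}
\end{table}

\subsection{Very rough densities}

As $\beta\to0$, the number $k_*(d,\beta)$ diverges, while the number of matches used by local polynomials stays fixed. The restriction to bounded weights in Theorem \ref{count}(ii) thus cannot be dropped. For unrestricted rules and $\beta<1/2$, we do not obtain the exact count in general, but we obtain it up to a universal factor. Set
$$k_\circ(d,\beta):=\min_{j\ge0}\;\max\left\{K^*(j),\left\lceil\frac{d/2-j-1}\beta\right\rceil\right\},$$
where $j$ ranges over the integers.

\begin{thrm}[Unrestricted rules]\label{rough}
Let $d\ge3$, $\beta\le1$ and $\ell\ge d/2$. Every $k$-match rule that is parametric on $\Sigma(\beta,\ell)$ has $k\ge k_\circ(d,\beta)$, and there is such a rule with $k\le3k_\circ(d,\beta)$.
\end{thrm}

The rule fits a polynomial of degree $j$ to some of the matches, and applies the weights \eqref{weights} to the residuals of the others. For small enough $\beta$, we have $k_\circ(d,\beta)=K^*(\ceil{d/2}-1)$. Without regularity of the density, no rule can therefore use fewer matches than the local polynomial has coefficients.

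\section{Application to average treatment effects}\label{ate}

Let $(X_i,W_i,Y_i(0),Y_i(1))_{i\le N}$ be independent copies of $(X,W,Y(0),Y(1))$, where $W\in\{0,1\}$ is the treatment. We observe $X_i$, $W_i$ and $Y_i:=Y_i(W_i)$, and we estimate $\mu:=\E[Y(1)-Y(0)]$. Assume that $0<\Pb(W=1)<1$, that both outcomes are square-integrable, and that they are independent of $W$ given $X$. Let $P_w$ be the law of $X$ given $W=w$, and let $\tilde g_{k,w}$ be the rule $\tilde h_k$ computed on the group $\{i:W_i=w\}$ with $h(x,y)=y$. Set
$$\tilde\mu_k:=\frac1N\sum_{i=1}^N(2W_i-1)\big(Y_i-\tilde g_{k,1-W_i}(X_i)\big),$$
and $\tilde\mu_k:=0$ if one of the groups has fewer than $k+2$ units.

\begin{coro}\label{atecoro}
Suppose that, for $w=0$ and $w=1$, Conditions \ref{B1} to \ref{B3} hold with $\gamma=1/2$ for the source $P_w$, the target $P_{1-w}$ and the label $Y(w)$. Then $\E[(\tilde\mu_k-\mu)^2]\le C/N$ for some constant $C$.
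\end{coro}

Thus $k_*(d,\beta)$ matches per unit give a root-$N$ consistent estimator in any dimension, with no estimate of the regression functions or of the propensity score.

\section{Conditions for usual distributions}\label{examples}

If $\ln f_P$ is twice continuously differentiable on $\R^d$, Condition \ref{B2} holds with $\beta=2$ and
\begin{equation}\label{logsmooth}
\Lambda(z)=2+2\sup_{B(z,1)}\left(\norm{\nabla\ln f_P}+\norm{D^2\ln f_P}^{1/2}\right).
\end{equation}

\begin{prop}[Gaussian and Student distributions]\label{gauss}
Take $k=\ceil{d/4}$ and $L=\ceil{d/2}-1$, and assume Condition \ref{B1} with $\ell=d/2$. Then $\E[(\tilde e_k(h)-e(h))^2]\le C(m^{-1}+n^{-1})$ in both of the following cases.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $P$ and $Q$ are Gaussian with covariance matrices such that $2\Sigma_Q^{-1}-\Sigma_P^{-1}$ is positive definite, and $S(z)\le Ae^{A\norm z}$ for some constant $A$.
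\item $P$ and $Q$ are multivariate Student distributions with degrees of freedom such that $2\nu_Q>\nu_P+d$, and $S$ is bounded.
\end{enumerate}
\end{prop}

\paragraph{Note} The matrix condition in (i) is the one obtained in Proposition 1 of \citet{viel}. Reducing the number of matches to $\ceil{d/4}$ does not narrow the range of admissible Gaussian shifts.

\section{Possible extensions}\label{extensions}

\noindent\textbf{Boundaries and manifolds:} At a boundary of the support where $f_P$ jumps, Condition \ref{B2} forces $\Lambda$ to blow up, and Condition \ref{B3} then requires the target to put little mass nearby. We have not determined the count when this fails, or when the covariates lie on an unknown curved manifold.

\medskip
\noindent\textbf{Smooth targets:} The lower bounds use targets whose density is only bounded. If $f_Q$ is also smooth, as it is in Corollary \ref{atecoro}, integration over $z$ may cancel part of the bias. We do not claim that $k_*$ is minimal in that case.

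\medskip
\noindent\textbf{Constants:} We minimise the number of matches, not the variance. The weights \eqref{weights} can be large, and our constants grow quickly with $d$. The smallest variance compatible with the optimal order of bias is unknown.

\section{Conclusion}\label{conclusion}

Matches can be traded for regularity of the source density: each additional match multiplies the bias by $n^{-\min(\beta,2)/d}$. As soon as $\beta\ge1/2$, the resulting number of matches for the parametric rate is linear in the dimension and cannot be lowered. The known range $d\le4$ for one match is the first case of this law, and the exponential size of local polynomials is forced only by very rough densities.

\section{Proofs}\label{proofs}

The constants $c$ and $C$ are positive and may change from line to line.

\subsection{Proof of Theorem \ref{mse}}

Since $\Phi_k$ is bounded on $\B^k$, Condition \ref{B1} gives $\E[\tilde h_k(z)^2\mid\tak]\le CS(z)^2$. Conditions \ref{B2} and \ref{B3} imply $Q\ll P$. By Lemma \ref{variance}, the variance of $\tilde e_k(h)$ is at most $C(\mathcal C_{\rm var}/m+\mathcal C_{\rm cov}/n)$.

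For the bias, fix $z$ and write $S=S(z)$, $\Lambda=\Lambda(z)$ and $\kappa=\kappa(k,\beta)$. Choose $c_0\in(0,1)$ with $c_0+c_0^{\beta_2}\le1/2$. By Condition \ref{B2},
\begin{equation}\label{half}
f_P\ge f_P(z)/2\quad\text{on }B(z,c_0/\Lambda).
\end{equation}
Condition on $\tak=r$ and set $t:=\Lambda r\ge r$. The rescaled neighbours, in random order, are independent with a density $f$ on $\B$ proportional to $u\mapsto f_P(z+ru)$.

Suppose first that $t\le c_0$. The function $f_P(z+ru)/f_P(z)$ is within $t^{\beta_2}$ of the affine function $1+rb(z)^\top u$, and its average on $\B$ is at least $1/2$. Hence
$$\norm{f-1}_1\le Ct^{\beta_1},\qquad\norm{f-\Pi_1f}_1\le Ct^{\beta_2}.$$
The polynomial $p(u):=T_z(ru)$ belongs to $\Pol_L$, satisfies $p(0)=g(z)$, and is within $Sr^\ell$ of $g(z+ru)$ on $\B$. Its linear part is bounded by $CSr$, and its part of degree at least two by $CSr^2$. Lemma \ref{key} yields
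$$\big|\E[\tilde h_k(z)\mid\tak=r]-g(z)\big|\le CS\left(t^{(k-1)\beta_2}(t^{1+\beta_1}+t^2)+t^\ell\right)\le CS\,t^{\kappa\wedge\ell}.$$
If $t>c_0$, the left-hand side is at most $CS$. Since $d\gamma\le\kappa\wedge\ell$, it is at most $CS(t\wedge c_0)^{d\gamma}$ in both cases.

By \eqref{half}, $(t\wedge c_0)^d\le2\Lambda^dP(B(z,r))/(Vf_P(z))$. The moment of order $\gamma$ of the law $\mathrm{Beta}(k+1,n-k)$ is at most $Cn^{-\gamma}$. Therefore
$$|\E[\tilde h_k(z)]-g(z)|\le CS(z)\left(\frac{\Lambda(z)^d}{nf_P(z)}\right)^\gamma,$$
and it remains to integrate with respect to $Q$.\qed

\subsection{Proof of Theorem \ref{biaslower}}

Set $\delta:=n^{-1/d}$, and set $j:=1$ in cases (i) and (ii). Suppose that the conclusion fails. Along a subsequence, the supremum $\epsilon_n$ of the absolute bias over $\Sigma:=\Sigma(\beta,\ell)$ is then $o(\delta^\theta)$. We extract a limiting linear rule, show that its errors on polynomials satisfy orthogonality relations, and show that these relations are inconsistent.

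\paragraph{Step 1: the pointwise bias is small in $L^1$.}
The function $z\mapsto\E[\hat h(z)]-g(z)$ does not depend on $Q$. For a Borel set $A\subset\Cu$ of volume $|A|$, the densities $1$ and $(1+\mathbf 1_A)/(1+|A|)$ on $\Cu$ are both admissible targets. The integral of this function over $A$ is thus at most $3\epsilon_n$ in absolute value, and its $L^1(\Cu)$ norm is at most $6\epsilon_n$.

For $z\in\Cu$, we have $P(B(z,1))\ge\lambda_0V$, so $\Pb(\tak>1)\le Ce^{-cn}$. Set
$$b_n(z):=\E[\hat h(z)\ind{\tak\le1}]-g(z).$$
By the Cauchy--Schwarz inequality and the moment assumption,
\begin{equation}\label{L1}
\sup_\Sigma\int_\Cu|b_n(z)|\md z=o(\delta^\theta).
\end{equation}

\paragraph{Step 2: a limiting rule.}
List the neighbours of $z$ in random order, and write them as $z+\delta x_i$, with labels $y_i$. Write $\tak=\delta r$ and $\xi:=(r,x_1,\dots,x_k)$, so that $\norm{x_i}<r$ for all $i$. Set
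$$f(x):=f_P(z+\delta x),\qquad G(x):=g(z+\delta x),\qquad F(r):=\int_{B(0,r)}f(x)\md x.$$
With $\phi$ the standard normal density, the pair $(\xi,y)$ has the Lebesgue density
$$D_n(\xi,y)=c_nF'(r)\left(1-\frac{F(r)}n\right)^{n-k-1}\prod_{i=1}^kf(x_i)\,\phi(y_i-G(x_i)),\qquad c_n:=\frac{n!}{k!\,(n-k-1)!\,n^{k+1}}.$$
Note that $c_n\to1/k!$. Define the averaged rule and a weight function by
$$\bar H_n(\xi,y):=\ind{\delta r\le1}\int_\Cu H_{n,n}\big(z,\delta r,(z+\delta x_i,y_i)_{i\le k}\big)\md z,\qquad\mathfrak m(\xi,y):=r^{d-1}e^{-2\lambda_0Vr^d}\prod_{i=1}^k\phi(y_i).$$
Consider the model in which $f_P=\lambda_0$ on $\Cu'$, $g=0$, and $Q$ is uniform. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, this model satisfies $D_n\ge c\,\mathfrak m$ on $\{\delta r\le1\}$. By Jensen's inequality and the moment assumption, $(\bar H_n)$ is bounded in $L^2(\mathfrak m)$.

We pass to a subsequence that converges weakly in $L^2(\mathfrak m)$ to some $H$, which is symmetric in the pairs $(x_i,y_i)$. For $p\in\Pol_j$, set
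$$w_i(\xi):=\int H(\xi,y)\,y_i\prod_{l=1}^k\phi(y_l)\md y,\qquad\psi_p(\xi):=\sum_{i=1}^kw_i(\xi)p(x_i)-p(0).$$
Each $\psi_p$ belongs to $L^2(\mathfrak m)$ and is symmetric in $x_1,\dots,x_k$.

\paragraph{Step 3: perturbing the model.}
Fix real trigonometric polynomials $\Theta_1,\dots,\Theta_k$ on $\R^d$ with a common period $T$ in each coordinate, and let $\mathbb T:=\R^d/T\mathbb Z^d$. To a parameter $\omega=(\pi,p,t,s)\in\Pol_2\times\Pol_j\times\R^k\times\mathbb T$, associate the model
$$f_P(x)=\pi(x)+\delta^\beta\sum_{i=1}^kt_i\Theta_i(x/\delta+s),\qquad g(x)=p(x),\qquad x\in\Cu'.$$
Outside $\Cu'$, we set $g=0$ and spread the remaining mass of $P$ uniformly on a fixed cube.

The H\"older norm of order $\beta$ of $\delta^\beta\Theta_i(\cdot/\delta+s)$ is bounded uniformly in $n$ and $s$. Hence $(\pi,p,t)=(6\lambda_0,0,0)$ has a bounded neighbourhood $\mathcal U'$ on which all these models belong to $\Sigma$ and satisfy $f_P\ge4\lambda_0$ on $\Cu'$. For $z\in\Cu$, set
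$$\omega_z:=(\pi(\cdot-z),\,p(\cdot-z),\,t,\,s-z/\delta).$$
Translation acts on the coefficients of a polynomial by a triangular matrix with unit diagonal, so $\omega\mapsto\omega_z$ preserves the Lebesgue measure. Choose an open box $\mathcal U$ of coefficients, centred at $(6\lambda_0,0,0)$, so small that $\omega_z\in\mathcal U'\times\mathbb T$ for all $\omega\in\mathcal U\times\mathbb T$ and $z\in\Cu$.

In the model $\omega_z$, the local functions at the point $z$ are
\begin{equation}\label{local}
f(x)=\pi(\delta x)+\delta^\beta\sum_{i=1}^kt_i\Theta_i(x+s),\qquad G(x)=p(\delta x),
\end{equation}
and they do not depend on $z$. Writing $b_n(z;\omega)$ for $b_n(z)$ in the model $\omega$, we obtain
$$\Psi_n(\omega):=\int_\Cu b_n(z;\omega_z)\md z=\int\bar H_nD_n\md\xi\md y-p(0),$$
where $D_n$ is built from \eqref{local}. By Fubini's theorem and \eqref{L1},
\begin{equation}\label{Psi}
\int_{\mathcal U\times\mathbb T}|\Psi_n(\omega)|\md\omega\le\int_{\mathcal U'\times\mathbb T}\int_\Cu|b_n(z;\omega)|\md z\md\omega=o(\delta^\theta).
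\end{equation}

Set $\lambda:=\pi(0)$ and $\eta:=p(0)$, and collect the other coefficients of $(\pi,p,t)$ in a vector $v=(v_a)$. Give each coordinate a \emph{cost} $e_a$, equal to $|\alpha|$ for the coefficient of $x^\alpha$ in $\pi$ or $p$, and to $\beta$ for $t_i$. Put $u_a:=\delta^{e_a}v_a$. Then $f$ and $G$ are affine functions of $u$ whose coefficients do not depend on $n$, and they equal $\lambda$ and $\eta$ at $u=0$. The cost of a multi-index $\nu$ is $e\cdot\nu:=\sum_ae_a\nu_a$.

Fix an integer $J$ with $J\beta_1>\theta$. On the segment from $0$ to $u$, and for $\delta r\le1$, we have $4\lambda_0\le f\le8\lambda_0$ and $|G|\le1$ on $B(0,r)$. Once $n-k-1-J\ge3n/4$, every derivative of $D_n$ in $u$ of order at most $J$ is therefore bounded there by
\begin{equation}\label{dom}
C(1+r+\norm y)^C\exp\Big(-\lambda_0Vr^d+\sum_i|y_i|\Big)\,\mathfrak m(\xi,y).
\end{equation}
The factor in front of $\mathfrak m$ belongs to $L^2(\mathfrak m)$. We may thus apply Taylor's formula under the integral sign. Uniformly on $\mathcal U\times\mathbb T$,
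$$\Psi_n(\omega)=\sum_{e\cdot\nu\le\theta}\delta^{e\cdot\nu}a_{n,\nu}(\lambda,\eta,s)\frac{v^\nu}{\nu!}+o(\delta^\theta),\qquad a_{n,\nu}:=\int\bar H_n\,\partial_u^\nu D_n\big|_{u=0}\md\xi\md y-\eta\ind{\nu=0}.$$
On a fixed box, the $L^1$ norm of a polynomial of bounded degree controls its coefficients. Applying this in the variable $v$, we deduce from \eqref{Psi} that $a_{n,\nu}\to0$ in $L^1(\mathrm d\lambda\md\eta\md s)$ whenever $e\cdot\nu\le\theta$.

Now set
$$\rho(\xi):=\frac1{k!}F'(r)e^{-F(r)}\prod_{i=1}^kf(x_i),\qquad D(\xi,y):=\rho(\xi)\prod_{i=1}^k\phi(y_i-G(x_i)).$$
All derivatives below are taken at $u=0$. By \eqref{dom} and dominated convergence, $\ind{\delta r\le1}\partial_u^\nu D_n/\mathfrak m$ converges to $\partial_u^\nu D/\mathfrak m$ in $L^2(\mathfrak m)$. The weak convergence of $\bar H_n$ and Fatou's lemma give
\begin{equation}\label{limit}
\int H\,\partial_u^\nu D\md\xi\md y=\eta\ind{\nu=0}\quad\text{whenever }e\cdot\nu\le\theta.
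\end{equation}
This holds for almost all $(\lambda,\eta,s)$ in the range considered, and then for all of them by continuity. We take $s=0$.

Let $\nu$ involve only the coordinates of $u$ that enter $f$, and let $|\alpha|\le j$. We claim that, for all $\lambda$ in an open interval,
\begin{equation}\label{orth}
\int\psi_{x^\alpha}\,\partial_u^\nu\rho\md\xi=0\quad\text{whenever }|\alpha|+e\cdot\nu\le\theta.
\end{equation}
For $\alpha\ne0$, this is \eqref{limit} at $\eta=0$, with one more derivative in the coefficient of $x^\alpha$ in $G$. For $\alpha=0$, differentiating \eqref{limit} in $\eta$ at $0$ gives $\int(\sum_iw_i)\,\partial_u^\nu\rho\md\xi=\ind{\nu=0}$. We also have $\int\partial_u^\nu\rho\md\xi=\ind{\nu=0}$. Indeed, $\int_{r\le R}\rho\md\xi=\int_0^{F(R)}x^ke^{-x}\md x/k!$, and we can differentiate this identity in $u$ and let $R\to\infty$. Subtracting proves the claim.

\paragraph{Step 4: removing the radius.}
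For continuous functions $\chi_1,\dots,\chi_k$, set
$$A_r^\alpha(\chi_1,\dots,\chi_k):=\int_{B(0,r)^k}\psi_{x^\alpha}(r,x_1,\dots,x_k)\prod_{i=1}^k\chi_i(x_i)\md x_1\cdots\mathrm dx_k.$$
For almost all $r$, this is a symmetric multilinear form, continuous for the sup norm on $B(0,r)$. Suppose that each $\chi_i$ is either a monomial of degree at most two, whose cost is its degree, or one of the $\Theta_l$, whose cost is $\beta$. We show that
\begin{equation}\label{cost}
|\alpha|+\sum_{i=1}^k\operatorname{cost}(\chi_i)\le\theta\quad\Longrightarrow\quad A_r^\alpha(\chi_1,\dots,\chi_k)=0\text{ for almost all }r.
\end{equation}

We use induction on the number $q\in\{0,\dots,k\}$ of arguments with positive cost. The integral of $\psi_{x^\alpha}\rho$ over $B(0,r)^k$ is $A_r^\alpha(f,\dots,f)F'(r)e^{-F(r)}/k!$. Apply \eqref{orth} with one derivative for each of the $q$ arguments, and expand by the Leibniz rule. If fewer than $q$ derivatives fall on $A_r^\alpha(f,\dots,f)$, the term contains a value of $A_r^\alpha$ in which some of these arguments are replaced by $1$. It vanishes by the induction hypothesis. The remaining term, which is the only one when $q=0$, gives
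$$\int_0^\infty A_r^\alpha(\chi_1,\dots,\chi_k)\,r^{d-1}e^{-\lambda Vr^d}\md r=0$$
for all $\lambda$ in an open interval. The integral converges absolutely, because $\psi_{x^\alpha}\in L^2(\mathfrak m)$ and $\lambda\ge4\lambda_0$. Uniqueness of the Laplace transform in the variable $r^d$ proves \eqref{cost}.

The sines and cosines with rational frequency vectors form a countable family. Any $k$ of them have a common period, and their span is dense in the continuous functions on every ball. The function $H$ was chosen before the $\Theta_l$, so \eqref{cost} remains valid if any continuous function is allowed as an argument at the cost $\beta$. In particular, we may give the cost $\beta_1$ to the monomials of degree one, and the cost $\beta_2$ to those of degree two.

\paragraph{Step 5: the contradiction.}
In case (i), let $\bar x=(x^{(1)},\dots,x^{(k)})$ be the first $k$ coordinates of $x\in\R^d$, and consider the affine function
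$$p_\xi(x):=\det\begin{pmatrix}1&1&\cdots&1\\\bar x&\bar x_1&\cdots&\bar x_k\end{pmatrix}=\Delta_0+\sum_{a=1}^k\Delta_ax^{(a)}.$$
The cofactors $\Delta_a$ are polynomials in $x_1,\dots,x_k$, and $\Delta_0=\det(\bar x_1,\dots,\bar x_k)$. Since $p_\xi$ vanishes at every $x_i$, we have $\sum_iw_ip_\xi(x_i)-p_\xi(0)=-\Delta_0$. Multiplying by $\Delta_0$ gives
\begin{equation}\label{det}
\Delta_0^2\,\psi_1+\sum_{a=1}^k\Delta_0\Delta_a\,\psi_{x^{(a)}}=-\Delta_0^2.
\end{equation}
Every monomial of $\Delta_0^2$ has degree two in each of the $k$ points, so its total cost is $k\beta_2\le\kappa(k,\beta)$. For $a\ge1$, every monomial of $\Delta_0\Delta_a$ has degree one in one point and degree two in the others. Its total cost is $\beta_1+(k-1)\beta_2=\kappa(k,\beta)-1$. By \eqref{cost}, the left-hand side of \eqref{det} has integral zero over $B(0,r)^k$ for almost all $r$. The right-hand side has a negative integral, which is a contradiction.

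In cases (ii) and (iii), we have $\theta=j+k\beta$, so \eqref{cost} applies to all continuous $\chi_1,\dots,\chi_k$ and all $|\alpha|\le j$. Hence, for almost all $\xi$,
\begin{equation}\label{exact}
\sum_{i=1}^kw_i(\xi)p(x_i)=p(0)\quad\text{for all }p\in\Pol_j.
\end{equation}

In case (ii), each $\bar H_n$ has the form $\sum_iw_{n,i}(\xi)y_i$ with $\sum_i|w_{n,i}|\le C$. Such functions form a closed convex subset of $L^2(\mathfrak m)$, so $\sum_i|w_i|\le C$. By \eqref{exact}, $x_1=\sum_iw_i(x_1-x_i)$, and thus $\norm{x_1}\le C\max_i\norm{x_1-x_i}$. This fails on a set of positive measure.

In case (iii), the evaluations at $0,x_1,\dots,x_k$ are linearly independent on $\Pol_j$ for almost all $\xi$. Indeed, for $i\le k<K^*(j)$, some nonzero element of $\Pol_j$ vanishes at $0,x_1,\dots,x_{i-1}$, and it does not vanish at almost any $x_i$. This contradicts \eqref{exact}.\qed

\subsection{Proof of Theorem \ref{count}}

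Take $L=\ceil{d/2}-1$. On $\Sigma(\beta,\ell)$, Conditions \ref{B1} and \ref{B2} hold with $d/2$ in place of $\ell$, and with constants $S$ and $\Lambda$ that do not depend on the model. If $k\ge k_*(d,\beta)$, Condition \ref{B3} holds uniformly with $\gamma=1/2$. By Theorem \ref{mse}, the rule $\tilde h_k$ is parametric, and it has bounded weights.

Conversely, consider a parametric rule and take $m=n$. With $Z:=\int\hat h\md Q$, we have
$$\E[(Z-e(h))^2]+\frac1n\E\left[\int(\hat h-Z)^2\md Q\right]=\E[(\hat e(h)-e(h))^2]\le\frac Cn.$$
As $|e(h)|\le1$, it follows that $\E[\hat h(X^*)^2]$ is uniformly bounded and that the bias is $O(n^{-1/2})$. Therefore $\theta\ge d/2$ in every case of Theorem \ref{biaslower} that applies to the rule.

Suppose that $k<k_*(d,\beta)$. If $\beta\ge1/2$, then $k_*(d,\beta)\le d$, and case (i) gives $\kappa(k,\beta)\ge d/2$. If $\beta<1/2$ and the weights are bounded, case (ii) gives the same inequality. Both contradict the definition of $k_*$.\qed

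\subsection{Proof of Theorem \ref{rough}}

Consider a parametric $k$-match rule, and let $j\ge0$ be such that $K^*(j)\le k<K^*(j+1)$. As in the previous proof, case (iii) of Theorem \ref{biaslower} gives $j+1+k\beta\ge d/2$. Hence $k\ge k_\circ(d,\beta)$.

For the upper bound, let $j$ attain the minimum that defines $k_\circ$. We have $j\le L:=\ceil{d/2}-1$, because the maximum equals $K^*(j)$ for $j\ge L$. If $j=0$, then $k_\circ=k_*$ and Theorem \ref{count} applies. Otherwise, set
$$k_1:=K^*(j)+2j,\qquad k_2:=1+\max\left\{0,\left\lceil\frac{d/2-j-1}\beta\right\rceil\right\},\qquad k:=k_1+k_2.$$
Since $2j+1\le K^*(j)$, we have $k\le3k_\circ$.

Given an ordering $(U_1,Y_1),\dots,(U_k,Y_k)$ of the rescaled matches, let $\hat p\in\Pol_j$ be the least-squares fit to the first $k_1$ of them. Define $\hat h(z)$ as the average over all orderings of
$$\ind{\tak\le1}\Big(\hat p(0)+\Phi_{k_2}(U_{k_1+1},\dots,U_k)\big(Y_k-\hat p(U_k)\big)\Big).$$
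Condition on $\tak=r\le1$. On $\Sigma(\beta,\ell)$, the density $f$ of the $U_i$ satisfies $f\le8$ and $\norm{f-\Pi_1f}_1\le Cr^\beta$. Let $\sigma$ be the smallest singular value of the design matrix of the fit. Then $\norm{\hat p}_\infty\le C\sigma^{-1}\max_{i\le k_1}|Y_i|$, and $\E[\sigma^{-2}]\le C$ by Lemma \ref{singular}. Thus $\E[\hat h(z)^2\mid\tak]\le C$, and Lemma \ref{variance} bounds the variance by $C(m^{-1}+n^{-1})$.

The rule is linear in the labels, so we may remove the noise when computing its bias. Let $p\in\Pol_L$ be the Taylor polynomial of $u\mapsto g(z+ru)$ at $0$. Its error on $\B$ is at most $Cr^{d/2}$, and the error of its truncation at degree $j$ is at most $Cr^{(j+1)\wedge(d/2)}$. Least squares reproduces this truncation, so
$$\norm{p-\hat p}_\infty\le C(1+\sigma^{-1})\,r^{(j+1)\wedge(d/2)}.$$
Apply Lemma \ref{key} to $p-\hat p$, conditionally on $U_1,\dots,U_{k_1}$. The conditional bias given $\tak=r$ is at most
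$$Cr^{d/2}+Cr^{(k_2-1)\beta}\,\E\norm{p-\hat p}_\infty\le Cr^{d/2}.$$
For $r>1$, it is at most $1$. Finally, $\lambda_0V(r\wedge1)^d\le P(B(z,r))$, so $\E[(\tak\wedge1)^{d/2}]\le Cn^{-1/2}$.\qed

\subsection{Proof of Corollary \ref{atecoro}}

Let $N_w$ and $\bar Y_w$ be the size and the mean outcome of group $w$, and set $\mu_w:=\E[Y(1)-Y(0)\mid W=w]$. Condition on the treatments, and suppose that $N_0,N_1\ge k+2$. The two groups are then independent samples, and
$$\tilde\mu_k=\frac{N_1}N(\bar Y_1-\tilde e^{(0)})+\frac{N_0}N(\tilde e^{(1)}-\bar Y_0),$$
where $\tilde e^{(w)}$ is the estimator of Theorem \ref{mse} with source $P_w$ and target $P_{1-w}$. By conditional independence, its estimand is $\E[Y(w)\mid W=1-w]$. The conditional mean-squared distance between $\tilde\mu_k$ and $(N_1\mu_1+N_0\mu_0)/N$ is thus at most $C(N_0^{-1}+N_1^{-1})$. The latter variable has mean $\mu$ and variance $O(1/N)$. We conclude because $\E[(N_w+1)^{-1}]\le C/N$ and $\Pb(N_w<k+2)\le Ce^{-cN}$.\qed

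\subsection{Proof of Proposition \ref{gauss}}

We first justify \eqref{logsmooth}. Take $b(z)=\nabla\ln f_P(z)$, let $t:=\Lambda(z)\norm x\le1$, and set $y:=\ln f_P(z+x)-\ln f_P(z)$. Then $|y|\le t/2$, $|y-b(z)^\top x|\le t^2/8$, and $|e^y-1-y|\le y^2\le t^2/4$. This gives Condition \ref{B2} with $\beta=2$. Since $\kappa(k,2)=2k\ge d/2$, it remains to check Condition \ref{B3} with $\gamma=1/2$.

In case (i), $\Lambda(z)\le C(1+\norm z)$. The functions $f_Q$, $f_Q^2/f_P$ and $f_Q/f_P^{1/2}$ are all bounded by $Ce^{-c\norm z^2}$, so the three integrals converge. In case (ii), $\Lambda$ is bounded. At infinity, $f_Q^2/f_P$ has the order $\norm z^{\nu_P-2\nu_Q-d}$, and $f_Q/f_P^{1/2}$ has the order $\norm z^{(\nu_P+d)/2-\nu_Q-d}$. Both are integrable.\qed

\appendix
\section*{Appendix}

\begin{lemma}[Bias identity]\label{key}
Let $U_1,\dots,U_k$ be independent, with density $f$ relative to the uniform probability on $\B$. Let $\bar q_j$ be the expectation of the polynomial $q_j$ built from these points. For every $p\in\Pol_L$,
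$$\E[\Phi_k(U_1,\dots,U_k)p(U_k)]-p(0)=\big\langle\bar q_{k-1},\,\Pi_1(pf)-p\,\Pi_1f\big\rangle.$$
Write $p=p(0)+p_1+p_2$, where $p_1$ is linear and $p_2$ contains the terms of degree at least two. Then the absolute value of this quantity is at most
$$C\,\norm{f-\Pi_1f}_1^{k-1}\big(\norm{p_1}_\infty\norm{f-1}_1+\norm{p_2}_\infty\big),$$
where $C$ depends only on $d$, $k$ and $L$.
\end{lemma}

\begin{proof}
Set $a:=\Pi_1f=\E[\K_1(U_i,\cdot)]$. Since $\K_1(0,\cdot)=1$, we have $a(0)=1$. The polynomial $q_{j-1}$ depends only on $U_1,\dots,U_{j-1}$, so taking expectations in the recursion gives
\begin{equation}\label{rec}
\bar q_j=\Pi_M[\bar q_{j-1}(a-f)].
\end{equation}
By independence and the symmetry of $\Pi_1$,
$$\E[\Phi_k(U_1,\dots,U_k)p(U_k)]=\sum_{j=0}^{k-2}\langle\bar q_j,a^{k-1-j}pf\rangle+\langle\bar q_{k-1},\Pi_1(pf)\rangle.$$
Set $t_j:=\langle\bar q_j,a^{k-j}p\rangle$. As $a^{k-1-j}p\in\Pol_M$, relation \eqref{rec} shows that, for $j\le k-2$,
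$$t_{j+1}=\langle\bar q_j,(a-f)a^{k-1-j}p\rangle=t_j-\langle\bar q_j,a^{k-1-j}pf\rangle.$$
The sum above therefore equals $t_0-t_{k-1}$. Moreover, $t_{k-1}=\langle\bar q_{k-1},p\,\Pi_1f\rangle$, and $t_0=a(0)^kp(0)=p(0)$ because $a^kp\in\Pol_M$. This proves the identity.

The kernels $\K_1$ and $\K_M$ are bounded on $\B^2$, so \eqref{rec} gives $\norm{\bar q_{k-1}}_\infty\le C\norm{f-a}_1^{k-1}$. The expression $\Pi_1(pf)-p\,\Pi_1f$ is linear in $p$ and vanishes on constants. For $p_1$, it equals $\Pi_1(p_1(f-1))-p_1\Pi_1(f-1)$, which is bounded by $C\norm{p_1}_\infty\norm{f-1}_1$. For $p_2$, it is bounded by $C\norm{p_2}_\infty$.
\end{proof}

The next lemma combines the Efron--Stein inequality with the cone argument of \citet{stone}. Related arguments appear in \citet{dglw} when $P=Q$, and in \citet{sharpnack} for one match.

\begin{lemma}[Variance of a $k$-match rule]\label{variance}
Assume that $P$ has a density and that $Q\ll P$. Consider a $k$-match rule such that $\E[\hat h(z)^2\mid\tak]\le s(z)^2$ almost surely, for $Q$-almost all $z$. Then
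$$\Var(\hat e(h))\le\frac1m\int s^2\md Q+\frac Cn\int s^2\,\frac{\mathrm dQ}{\mathrm dP}\md Q,$$
where $C$ depends only on $d$ and $k$.
\end{lemma}

\begin{proof}
We may assume that both integrals are finite. Conditioning on the source sample gives $\Var(\hat e(h))\le m^{-1}\int s^2\md Q+\Var(Z)$, where $Z:=\int\hat h\md Q$.

Let $\hat h^{(i)}$ be obtained by applying the same function $H_{m,n}$ to the sample without observation $i$, and set $Z^{(i)}:=\int\hat h^{(i)}\md Q$. The Efron--Stein inequality \citep[Theorem 3.1]{blm} gives $\Var(Z)\le\sum_i\E[(Z-Z^{(i)})^2]$. The functions $\hat h$ and $\hat h^{(i)}$ agree outside $A_i:=\{z:i\in I_{k+1}(z)\}$. By the Cauchy--Schwarz inequality in $L^2(P)$,
\begin{equation}\label{ES}
\Var(Z)\le\int\E\Bigg[\sum_{i\in I_{k+1}(z)}P(A_i)\big(\hat h(z)-\hat h^{(i)}(z)\big)^2\Bigg]\frac{\mathrm dQ}{\mathrm dP}(z)\md Q(z).
\end{equation}

Fix $z$ and set $B:=B(z,\hat\tau_{k+2}(z))$. Let $\mathcal F$ be generated by the indices, positions and labels of the $k+2$ nearest neighbours of $z$. The squared differences in \eqref{ES} are $\mathcal F$-measurable. Given $\mathcal F$, the other $n-k-2$ covariates are independent with law $P':=P(\cdot\mid B^c)$, and $P(A_i)\le P(B)+P'(A_i)$.

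Fix $i\in I_{k+1}(z)$, and add to these covariates an independent point $X'$ with law $P'$. Among the resulting $n-k-1$ exchangeable points, call a point \emph{good} if at most $k$ of the others are strictly closer to it than $X_i$ is. If $X'\in A_i$, then $X'$ is good. Partition $\R^d\setminus\{X_i\}$ into $N_d$ cones with apex $X_i$ and angular diameter less than $\pi/3$. If $x$ and $x'$ lie in the same cone and $\norm{x-X_i}\le\norm{x'-X_i}$, then $\norm{x-x'}<\norm{x'-X_i}$. Each cone thus contains at most $k+1$ good points. By exchangeability,
$$\E[P(A_i)\mid\mathcal F]\le P(B)+\frac{N_d(k+1)}{n-k-1}.$$
The right-hand side depends only on $\hat\tau_{k+2}(z)$, and its expectation is at most $C/n$.

Given $\tak$ and $\hat\tau_{k+2}(z)$, the $k$ nearest pairs are independent draws conditioned on $B(z,\tak)$. Hence $\E[\hat h(z)^2\mid\hat\tau_{k+2}(z)]\le s(z)^2$. Given $\hat\tau_{k+2}(z)$, the $k+1$ nearest pairs are independent draws conditioned on $B$, and $\hat h^{(i)}(z)$ applies the rule to $k$ of them with the radius $\hat\tau_{k+2}(z)$. The laws of the two radii have the same null sets, so the assumption applies to these terms too. We obtain
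$$\E\Bigg[\sum_{i\in I_{k+1}(z)}\big(\hat h(z)-\hat h^{(i)}(z)\big)^2\;\Bigg|\;\hat\tau_{k+2}(z)\Bigg]\le4(k+1)s(z)^2.$$
Inserting the last two bounds in \eqref{ES} completes the proof.
\end{proof}

The last lemma is used only in Theorem \ref{rough}. See \citet{mourtada} for lower tail bounds under general small-ball conditions.

\begin{lemma}[Least-squares fit]\label{singular}
Let $j\ge1$, $K:=K^*(j)$ and $k_1:=K+2j$. Let $U_1,\dots,U_{k_1}$ be independent, with a density at most $8$ relative to the uniform probability on $\B$. Let $\zeta(u)$ be the vector of monomials of degree at most $j$, and let $\sigma$ be the smallest singular value of the matrix with rows $\zeta(U_i)^\top$. Then $\E[\sigma^{-2}]\le C$, where $C$ depends only on $d$ and $j$.
\end{lemma}

\begin{proof}
Let $\sigma_1\ge\dots\ge\sigma_K=\sigma$ be the singular values. Almost surely, any $K$ rows are linearly independent. For a set $I$ of $K-1$ rows, let $v_I$ be the $(K-1)$-dimensional volume that they span, and let $b_I$ be a unit vector orthogonal to them. The Cauchy--Binet formula gives
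$$\sum_Iv_I^2\ge(\sigma_1\cdots\sigma_{K-1})^2,\qquad v_I\,|b_I^\top\zeta(U_i)|\le\sigma_1\cdots\sigma_K\quad\text{for }i\notin I.$$
For the set $I$ that maximises $v_I$, we thus have $|b_I^\top\zeta(U_i)|\le C\sigma$ for all $i\notin I$.

The Remez inequality of \citet{bg} states that $\sup_\B|p|\le(4dV/|E|)^j\sup_E|p|$ for every $p\in\Pol_j$ and every Borel set $E\subset\B$ of volume $|E|>0$. It implies that $\Pb(|b^\top\zeta(U_i)|\le t)\le Ct^{1/j}$ for every fixed unit vector $b$. For each fixed $I$, the $2j+1$ remaining points are independent of $b_I$. A union bound over $I$ gives $\Pb(\sigma\le t)\le Ct^{2+1/j}$, and the result follows.
\end{proof}

\end{document}
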